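\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Loop}{\mathcal{L}}
\newcommand{\Spre}{\hat S_{\tt pre}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Exact Spectral Sets and a Sharp GMRES Rate for\\
Mass-Lumped Saddle Point Problems on Truncated Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton Schur methods for the Cahn-Hilliard equation with obstacle potential solve linear saddle point problems from which the active nodes have been removed. Kumar analysed three block preconditioners for the untruncated problem and asked whether the bounds survive truncation. For lumped mass matrices and exact block solves, we determine for each preconditioner the smallest closed set that contains the spectrum for all meshes, parameters and truncations. For the block triangular preconditioner, the interval $[1/2,1]$ must be replaced by the union of $[0,1]$ and the inner loop $|2\lambda-1|\le|\lambda|^2\le1$ of a lima\c{c}on. Thus non-real eigenvalues occur, but every eigenvalue of modulus below $\sqrt2-1$ is real. We also find the worst case convergence factor of GMRES for the Schur complement system, in a natural dual norm, as an explicit function of a lower bound for the real eigenvalues. If none lies below $\sqrt2-1$, the factor is exactly $1/3$, compared with $3-2\sqrt2$ without truncation. The extremal examples are finite element systems on anisotropic grids of the unit square, or on uniform grids of special polygons. On fine uniform grids of the unit square, a planar interface already produces non-real eigenvalues for every sufficiently small time step.
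\end{abstract}

\noindent\textbf{\textit{Subject Classification:}} 65F08, 65F10, 15A18

\section{Introduction}

The Cahn-Hilliard equation with obstacle potential describes the separation of a binary alloy into phases that are exactly pure outside a thin interface \cite{BE}. The nonsmooth Newton Schur method \cite{GK} first finds the nodes at which a phase is pure. It then truncates the corresponding rows and columns, and solves a linear system with matrix
\begin{equation}\label{eq:sys}
\hat{\mathcal A}=\begin{pmatrix}\hat A&\hat M\\ \hat M&-\eta A\end{pmatrix}.
\end{equation}
Here $A$ is a stiffness matrix with a rank one correction, $M$ is a mass matrix, and the hat denotes truncation.

Kumar \cite{K17} studied three preconditioners for \eqref{eq:sys}. The first, BD, is block diagonal and comes from the norms of Zulehner \cite{Zu}. The other two, BTDSC (block triangular) and BDSC (block diagonal), replace the Schur complement $\hat S$ by a product $\Spre$ of the type introduced in \cite{PW,BSB}. Eigenvalue intervals are derived in \cite{K17} for the untruncated problem. Two questions are left open there.
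\begin{enumerate}
\item Is the inf-sup constant of the truncated problem at least that of the untruncated problem? This inequality had been asserted in \cite{K16}.
\item Truncation makes $\Spre$ unsymmetric. Is it still similar to a symmetric matrix, and do the eigenvalues of $\Spre^{-1}\hat S$ stay within the untruncated bounds?
\end{enumerate}

Unsymmetric products such as $\Spre$ remain in use, on the strength of numerical evidence \cite{BCGS}. The best enclosure known to us that is independent of the truncation is the disc $|2\lambda-1|\le1$, which follows from the contraction argument for alternating direction methods \cite{LM}. For a related preconditioner, \cite[Theorem 8]{BKS} gives a disc whose radius grows with a penalty parameter. Closest in spirit to our work is that of Zhang and White \cite{ZW} on GMRES acceleration of ADMM. Their accelerated rate needs assumptions on the non-real eigenvalues and on the departure from normality.

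Our goal is to find the best possible truncated versions of the three eigenvalue theorems of \cite{K17}. We use the lumped mass matrix, as in \cite{BE,GK}, and we assume exact block solves. Let $\varphi=(1+\sqrt5)/2$, and let
\begin{equation}\label{eq:loop}
\Loop=\{\lambda\in\mathbb C:\ |2\lambda-1|\le|\lambda|^2\le1\}.
\end{equation}
This is the region inside the inner loop of a lima\c{c}on. It meets the real axis in $[\sqrt2-1,1]$. The closure of the union of all spectra is as follows.
\begin{center}
\begin{tabular}{l|l|l}
& untruncated enclosure \cite{K17} & truncated, exact\\ \hline
BD & $[-1,-1/\sqrt2]\cup[1/\sqrt2,1]$ & $[-1,0]\cup[1/\sqrt2,1]$\\
BTDSC & $[1/2,1]$ & $[0,1]\cup\Loop$\\
BDSC & $[-1,1-\sqrt2]\cup[1,\varphi]$ & $[-1,0]\cup[1,\varphi]\cup\overline{\mathcal O}$
\end{tabular}
\end{center}
Here $\mathcal O$ is an explicit set of non-real numbers in the left half plane. In particular, the bounds hoped for in both questions fail for the discrete problem.

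Eigenvalues alone need not determine the convergence of GMRES. For $\Spre^{-1}\hat S$ we prove a resolvent estimate with an absolute constant, and deduce the exact worst case convergence factor in a dual norm. The only hypothesis concerns the real eigenvalues. Even if they all satisfy the conjectured bound $\lambda\ge1/2$, the factor is $1/3$, whereas the untruncated factor is $3-2\sqrt2\approx0.17$.

The enclosures hold for all meshes and in all dimensions. They rest on the fact that truncation produces two matrices that do not commute but are ordered. In the matching examples the mesh, $\eta$ and the truncation all vary, and the mesh is either anisotropic or covers a polygon with narrow necks.

Section \ref{sec:not} fixes notation. Section \ref{sec:ch} reduces the problem to an ordered pair of matrices and constructs the examples. The spectral sets are found in Section \ref{sec:pre}, and the GMRES rate in Section \ref{sec:gmres}. Section \ref{sec:planar} treats a planar interface on uniform grids of the unit square.

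\section{Notations}\label{sec:not}

SPD means real symmetric positive definite. We write $X\le Y$ if $Y-X$ is positive semidefinite. A scalar added to a matrix stands for that multiple of the identity $I$. The Euclidean norm is $\|\cdot\|$. For an SPD matrix $W$ we put $\|v\|_W^2=v^*Wv$, and we use the same symbol for the induced operator norm. Index sets as subscripts denote subvectors and submatrices.

\section{Truncated Cahn-Hilliard Problem}\label{sec:ch}

\subsection{The model and the preconditioners}

We consider
\[
\partial_tu=\Delta w,\qquad w\in-\epsilon\Delta u-u+\partial I_{[-1,1]}(u)
\]
with Neumann boundary conditions. It is discretized by linear finite elements and semi-implicit time steps of length $\tau$. Let $K$ be the stiffness matrix and $m$ the vector of integrals of the hat functions. Put
\begin{equation}\label{eq:fe}
A=K+mm^T,\qquad M=\diag(m),\qquad\eta=\epsilon\tau.
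\end{equation}
Let $\I\neq\emptyset$ be the set of untruncated nodes and $\J$ its complement. As in \cite{K17}, these sets are arbitrary. Let $T$ be the coordinate projection onto $\I$, and put $\hat A=TAT+I-T$ and $\hat M=TM$. The Schur complement and its approximation are
\[
\hat S=\eta A+\hat M\hat A^{-1}\hat M,\qquad
\Spre=(\hat M+\sqrt\eta A)\,\hat A^{-1}(\hat M+\sqrt\eta\hat A).
\]
The three preconditioners are
\[
\hat{\mathcal B}_{\tt bd}=\begin{pmatrix}\hat A+\eta^{-1/2}\hat M&\\&\eta A+\eta^{1/2}\hat M\end{pmatrix},\quad
\hat{\mathcal B}_{\tt btdsc}=\begin{pmatrix}\hat A&\\\hat M&-\Spre\end{pmatrix},\quad
\hat{\mathcal B}_{\tt bdsc}=\begin{pmatrix}\hat A&\\&\Spre\end{pmatrix}.
\]
In the corresponding formulas of \cite{K17} the truncated $(1,1)$ block is written $\hat K$. We keep its rank one term throughout, so that $T=I$ gives exactly the preconditioners analysed there.

By a \emph{truncated system} we mean \eqref{eq:sys} with any SPD matrix $A$, any diagonal SPD matrix $M$, any $\eta>0$ and any $\I\ne\emptyset$. We single out two classes of finite element systems \eqref{eq:fe}:
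\begin{itemize}
\item[(S)] those on tensor product grids of the unit square;
\item[(U)] those on uniform square grids of polygons that are unions of grid cells.
\end{itemize}
In both classes every cell is cut along its ascending diagonal. Then $v^*Kv$ is a weighted sum of squared differences along horizontal and vertical edges. The weight of an edge is the total transverse width of the adjacent cells divided by twice its length.

\begin{definition}
A closed set is the \emph{spectral set} of a preconditioner $\hat{\mathcal B}$ if it contains the eigenvalues of $\hat{\mathcal B}^{-1}\hat{\mathcal A}$ for every truncated system, and if the eigenvalues arising in each of the classes (S) and (U) are dense in it.
\end{definition}

\subsection{Reduction to an ordered pair}

Define
\[
L=\sqrt\eta\,M^{-1/2}AM^{-1/2},\qquad D=L_{\I\I},\qquad
N=L_{\I\I}-L_{\I\J}L_{\J\J}^{-1}L_{\J\I}.
\]
The matrix $D$ corresponds to extension by zero to the truncated nodes, and $N$ to extension with least energy. Both are SPD, and
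\begin{equation}\label{eq:order}
N\le D.
\end{equation}
With $W=L+T$ and $G=\diag(D^{-1},0)$ we have
\begin{equation}\label{eq:scaled}
\hat S=\sqrt\eta\,M^{1/2}(L+G)M^{1/2},\qquad
\Spre=\sqrt\eta\,M^{1/2}W(I+G)M^{1/2}.
\end{equation}

\begin{lemma}[{\bf Elimination of the truncated nodes}]\label{lem:red}
A number $\lambda\ne\pm1$ is an eigenvalue of $\hat{\mathcal B}^{-1}\hat{\mathcal A}$ if and only if the corresponding matrix below is singular:
\begin{align*}
\Pi_{\tt bd}(\lambda)&=I+\big((1+\lambda)N+\lambda\big)\big((1-\lambda)D-\lambda\big),\\
\Pi_{\tt btdsc}(\lambda)&=I+ND-\lambda(I+N)(I+D),\\
\Pi_{\tt bdsc}(\lambda)&=(1-\lambda^2)ND+\lambda(1-\lambda)(N+D)+1+\lambda-\lambda^2.
\end{align*}
\end{lemma}

\begin{proof}
For BTDSC, the eigenvalues other than $1$ are those of $\Spre^{-1}\hat S$. By \eqref{eq:scaled}, their equation is
\[
Ly+(1-\lambda)Gw-\lambda Tw=0,\qquad y=(1-\lambda)w-\lambda Gw.
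\]
The rows in $\J$ say that $(Ly)_\J=0$. This determines $w_\J$ from $w_\I$ and gives $(Ly)_\I=Ny_\I$. With $w_\I=Du$, the rows in $\I$ become $\Pi_{\tt btdsc}u=0$.

For BD and BDSC, the truncated components of the first unknown decouple and give the eigenvalue $1$. Apply the congruence $\diag(\eta^{1/4}M^{-1/2},\eta^{-1/4}M^{-1/2})$, and regard $u$ as a vector on $\I$, extended by zero. The equations become
\begin{align*}
\text{BD:}&& Du+w_\I&=\lambda(D+I)u,& u-Lw&=\lambda Ww,\\
\text{BDSC:}&& Du+w_\I&=\lambda Du,& u-Lw&=\lambda W(I+G)w.
\end{align*}
The same elimination applies, with $y=(1+\lambda)w$ and $y=(1+\lambda)w+\lambda Gw$ respectively. Substituting $w_\I$ from the first equation into the second gives the stated matrices.
\end{proof}

We also need a formulation by bounded operators. Consider the Hermitian forms $l$ and $t$ with matrices $L$ and $T$, and the range $V$ of $T$. In nodal coordinates, $l(v)=\sqrt\eta\,v^*Av$ and $t(v)=v^*\hat Mv$. Put
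\[
P=W^{-1}T,\qquad R=\diag\big((I+D)^{-1},0\big).
\]
The vector $Pv$ solves $(l+t)(Pv,\cdot)=t(v,\cdot)$, and $Rv$ is the Galerkin solution of this problem in $V$. Hence $P$ and $R$ depend only on the triple $(l,t,V)$. They do not change if $l$ and $t$ are divided by a common positive factor.

The columns of $P$ and $R$ in $\J$ vanish, and $P_{\I\I}=(I+N)^{-1}$. For any of the matrices $\Pi=a_{11}ND+a_{10}N+a_{01}D+a_{00}$ of Lemma \ref{lem:red} we therefore have
\begin{equation}\label{eq:F}
\begin{split}
F(\lambda)&:=a_{11}(I-P)(I-R)+a_{10}(I-P)R+a_{01}P(I-R)+a_{00}PR\\
&\phantom{:}=\begin{pmatrix}(I+N)^{-1}\Pi(\lambda)(I+D)^{-1}&0\\ \ast&a_{11}I\end{pmatrix}.
\end{split}
\end{equation}
Here $a_{11}\neq0$ for $\lambda\ne\pm1$. For BTDSC, $F(\lambda)=Z-\lambda$, where
\begin{equation}\label{eq:Z}
Z=(I-P)(I-R)+PR=W^{-1}(L+G)(I+G)^{-1}.
\end{equation}

\subsection{Properties of ordered pairs}

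Up to a scalar factor, both Schur complement preconditioners lead to a matrix
\[
H(c,p)=ND-c(N+D)+p.
\]

\begin{lemma}[{\bf Real parameters}]\label{lem:real}
If $c\le0\le p$, then $H(c,p)$ is nonsingular.
\end{lemma}

\begin{proof}
We have $H=(N-c)(D-c)-c^2+p$. The eigenvalues of the product of these two SPD matrices are real and at least $\lambda_{\min}(N-c)\lambda_{\min}(D-c)>c^2$.
\end{proof}

For non-real $c$, the extremal case is a network of three nodes whose middle node is truncated.

\begin{definition}
Let $d_1,d_2,\theta_1,\theta_2>0$ with $\theta_1+\theta_2=1$, and put $\mu_i=\theta_i/d_i$. The associated \emph{model} is the following triple on $\mathbb C^3$:
\[
l_0(\xi)=\sum_{i=1}^2\theta_i|\xi_i-\xi_0|^2,\qquad
t_0(\xi)=\sum_{i=1}^2\mu_i|\xi_i|^2,\qquad V_0=\{\xi:\xi_0=0\}.
\]
\end{definition}

The pair of a model is $D=\diag(d_1,d_2)$ and $N=D-zz^T$, where $z_i=\sqrt{\theta_id_i}$. Although $N$ is singular, \eqref{eq:F} remains valid because $l_0+t_0$ is definite. The \emph{eigenvalues of a model}, for a given preconditioner, are the zeros $\lambda\ne\pm1$ of $\det\Pi(\lambda)$. If $d_1=d_2=d$, then the pair splits into the scalar pairs
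\begin{equation}\label{eq:scalar}
(N,D)=(0,d)\qquad\text{and}\qquad(N,D)=(d,d).
\end{equation}

Put $Q(d)=d^2-2cd+p$. For any pair $D=\diag(d_i)$, $N=D-zz^T$ with $z_i^2=\theta_id_i$, we have $H=Q(D)-zz^T(D-c)$. If no $Q(d_i)$ vanishes, it follows that
\begin{equation}\label{eq:secular}
\frac{\det H(c,p)}{\prod_iQ(d_i)}=1-\sum_i\theta_i-\sum_i\theta_i\frac{cd_i-p}{Q(d_i)}.
\end{equation}

\begin{lemma}[{\bf Non-real parameters}]\label{lem:key}
Let $c=a+ib$ with $a,b$ real and $b\ne0$. Write $p=\alpha c+\beta$ with real $\alpha,\beta$, and assume $\alpha\le0$. Consider the condition
\begin{equation}\label{eq:crit}
\beta>0\qquad\text{and}\qquad4a\beta+3\alpha|c|^2>2|p|\sqrt{2|c|^2+\beta}.
\end{equation}
\begin{enumerate}
\item[(a)] If $H(c,p)$ is singular for some SPD matrices $N\le D$, then \eqref{eq:crit} holds.
\item[(b)] If \eqref{eq:crit} holds, then $H(c,p)$ is singular for some model.
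\end{enumerate}
\end{lemma}

\begin{proof}
Both parts involve the quadratic
\[
q(d)=(2|c|^2+\beta)d^2-(4a\beta+3\alpha|c|^2)d+|p|^2.
\]

(a) Let $Hu=0$ and $\|u\|=1$. Put $d=u^*Du>0$ and $y=(D-c)u\neq0$. Then $Ny=cDu-pu$, and so
\[
u^*Ny=cd-p,\qquad
y^*Ny=c\big(\|Du\|^2-\alpha d\big)+\beta\bar c+\alpha|c|^2-(\beta+|c|^2)d.
\]
The second number is real. Hence $\beta=\|Du\|^2-\alpha d>0$, and
\[
y^*Ny=2a\beta+\alpha|c|^2-(\beta+|c|^2)d.
\]
The vectors $u$ and $y$ are independent. Otherwise $Du=du$ and $Nu=\nu u$ for some $\nu>0$, and the imaginary part of $u^*Hu=0$ would give $\alpha=\nu+d>0$. The Cauchy-Schwarz inequality and $N\le D$ now give
\[
|cd-p|^2<(u^*Nu)(y^*Ny)\le d\,y^*Ny.
\]
Since $|cd-p|^2=|c|^2d^2-2(\alpha|c|^2+a\beta)d+|p|^2$, this says that $q(d)<0$. The arithmetic-geometric mean inequality yields \eqref{eq:crit}.

(b) For $d>0$ put $f(d)=(d-p/c)/Q(d)$. The numerator and the denominator have the nonzero imaginary parts $\beta b/|c|^2$ and $(\alpha-2d)b$. Their real parts are $d-\alpha-a\beta/|c|^2$ and $d^2+\beta+(\alpha-2d)a$. Multiplying out gives
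\[
\im f(d)=\frac{b\,q(d)}{|c|^2|Q(d)|^2}.
\]
By \eqref{eq:crit}, $q$ has a simple root $d_*>0$. The number $f(d_*)$ is real, so it equals the quotient of the two imaginary parts:
\[
f(d_*)=\frac{\beta}{|c|^2(\alpha-2d_*)}<0.
\]
As $d_1$ passes through $d_*$, the argument of $-f(d_1)$ therefore takes every value in a neighbourhood of $0$. The argument of $f(d_2)$ tends to $0$ as $d_2\to\infty$. Hence we can choose $d_1,d_2$ with $f(d_1)/f(d_2)<0$, and then $\theta_1,\theta_2$ with $\theta_1f(d_1)+\theta_2f(d_2)=0$. By \eqref{eq:secular}, $H(c,p)$ is singular.
\end{proof}

\subsection{Finite element realization of the models}

The construction for class (U) uses the classical idea of imitating a graph by chambers and thin necks; see for example \cite{CdV}.

\begin{lemma}[{\bf Realization}]\label{lem:fe}
Let $(l_0,t_0,V_0)$ be a finite direct sum of models, with operators $P_0$ and $R_0$. Each of the classes (S) and (U) contains a sequence of systems with the following property. After $l$ and $t$ are divided by a common factor, there is a real linear identification $v=(\xi,v')$ such that
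\begin{equation}\label{eq:conv}
\|v\|_W^2=(1+o(1))\big(l_0(\xi)+t_0(\xi)+l(v')\big),\qquad
\|P-P_0\oplus0\|_W+\|R-R_0\oplus0\|_W\to0.
\end{equation}
The $o(1)$ is uniform in $v$. For each preconditioner, every eigenvalue of the models is a limit of eigenvalues of these systems.
\end{lemma}

\begin{proof}
The systems are indexed by $j\to\infty$, and constants may depend on the models. We construct real maps $E$ from model vectors to nodal vectors, and $\Lambda$ in the opposite direction, with
\[
\Lambda E=I,\qquad EV_0\subset V,\qquad\Lambda V\subset V_0.
\]
Every $v$ is then uniquely $E\xi+v'$ with $v'\in\ker\Lambda$, and $V=EV_0\oplus(V\cap\ker\Lambda)$. We also split $l=l_1+l_2$ into semidefinite forms such that
\begin{equation}\label{eq:suff}
\begin{gathered}
l_1(E\xi,v')=0,\qquad l_1(E\xi)\to l_0(\xi),\qquad l_2(E\xi)\to0,\\
t(E\xi)\to t_0(\xi),\qquad t(v')\le o(1)\,l(v').
\end{gathered}
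\end{equation}
By the Cauchy-Schwarz inequality, $l(v)$ and $t(v)$ then differ from $l_0(\xi)+l(v')$ and $t_0(\xi)$ by at most $o(1)(l_0(\xi)+t_0(\xi)+l(v'))$. The operators of the latter two forms, with the subspace $V$, are $P_0\oplus0$ and $R_0\oplus0$. A Neumann series, on the whole space and on $V$, gives \eqref{eq:conv}.

\emph{Class (S).} Take the horizontal grid lines $y=0,\frac12,1$. Fix $\gamma$ with $\gamma\mu_i>1/\theta_i$ for all the models. Give each model its own point $x\in(0,1)$ and five vertical grid lines, at
\[
x-\frac{\gamma\mu_1}j,\qquad x-\frac1{j\theta_1},\qquad x,\qquad x+\frac1{j\theta_2},\qquad x+\frac{\gamma\mu_2}j.
\]
They meet $y=\frac12$ in five nodes. The second and fourth nodes of these groups are the only untruncated nodes. Their masses are $\gamma\mu_i/(4j)$, and the edges joining them to the third node have weights $j\theta_i/2$.

Take $\sqrt\eta=\gamma/(2j^2)$ and divide the forms by $\gamma/(4j)$, so that $l(v)=(2/j)v^*Av$. Let $\Lambda$ read off $\xi_1,\xi_0,\xi_2$ at the three central nodes of each group. Let $E\xi$ have the values $\xi_1,\xi_1,\xi_0,\xi_2,\xi_2$ on each group and vanish elsewhere. Let $l_1$ be the contribution of the two central edges of each group.

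Then $l_1(v)=l_0(\Lambda v)$ and $t(v)=t_0(\Lambda v)$. The other edges along which $E\xi$ varies are bounded in number and in weight, and $m^TE\xi$ is bounded. Hence $l_2(E\xi)=O(1/j)$, which proves \eqref{eq:suff}.

\emph{Class (U).} Take $h=j^{-7}$ and measure lengths in cells. For each model, place four rectangles side by side on the $x$-axis: chamber 1, neck 1, neck 2 and chamber 2. Chamber $i$ is a square of side $\lceil\sqrt{\mu_i}\,j^4\rceil$. Neck $i$ has height $1$ and length $\lceil j^5/\theta_i\rceil$. Join consecutive models by links of height $1$ and length $j^6$. The common edge of the two necks of a model is its \emph{gate}. Only the two nodes of each gate are truncated.

Take $\sqrt\eta=h^2j^{13}$ and divide the forms by $h^2j^8$, so that $l(v)=j^5v^*Av$. Define $\Lambda$ by letting $\xi_0$ be the mean of $v$ over the gate, and $\xi_i$ its mean over the edge where neck $i$ meets chamber $i$. Let $E\xi$ equal $\xi_i$ on chamber $i$ and $\xi_0$ on the gate, and let it be linear in $x$ on necks and links. Let $l_1(v)$ be $j^5$ times the Dirichlet integral of $v$ over the necks.

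On a neck, $\nabla E\xi$ is constant and horizontal, while $\partial_xv'$ has integral zero. Thus $l_1(E\xi,v')=0$. The dimensions were chosen so that $l_1(E\xi)\to l_0(\xi)$ and $t(E\xi)\to t_0(\xi)$. The links and the rank one term give $l_2(E\xi)=O(j^{-1})+O(j^5h^4j^{16})\to0$.

Every edge weight is at least $1/2$. Sum differences of $v'$ along a shortest grid path from an edge on which its mean is zero. This gives $|v'|^2\le O(j^4)\,v'^*Kv'$ at the $O(j^8)$ chamber nodes, and $|v'|^2\le O(j^6)\,v'^*Kv'$ at the $O(j^6)$ other nodes. Therefore
\[
t(v')\le O(j^{-8}j^{12})\,v'^*Kv'\le O(1/j)\,l(v'),
\]
which proves \eqref{eq:suff}.

\emph{Eigenvalues.} Let $\lambda_0$ be an eigenvalue of a model. The polynomial $\det\Pi$ of the direct sum is not identically zero, since $\Pi(0)=I+ND$ is nonsingular. Let $F_0$ be the matrix \eqref{eq:F} of the direct sum, and put $F_*=F_0\oplus a_{11}I$. On a small circle around $\lambda_0$, the inverse of $F_*$ is bounded independently of $j$, and $F-F_*\to0$. For large $j$, the matrices $F_*+s(F-F_*)$, $0\le s\le1$, are thus invertible on the circle. By the argument principle, $\det F$ has a zero inside it.
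\end{proof}

\section{Spectral Sets of the Preconditioners}\label{sec:pre}

By Lemma \ref{lem:fe}, an enclosure is the spectral set as soon as the eigenvalues of models are dense in it.

\subsection{Block Diagonal Preconditioner (BD)}

\begin{theorem}[{\bf Spectral set of BD}]\label{th:bd}
The spectral set of $\hat{\mathcal B}_{\tt bd}$ is $[-1,0]\cup[1/\sqrt2,1]$.
\end{theorem}

\begin{proof}
The matrix $\hat{\mathcal B}_{\tt bd}$ is SPD and $\hat{\mathcal B}_{\tt bd}\pm\hat{\mathcal A}\ge0$, so the eigenvalues lie in $[-1,1]$. Let $0\le\lambda<1/\sqrt2$ and $B=(1+\lambda)N+\lambda$. By \eqref{eq:order},
\[
B^{-1}\Pi_{\tt bd}=B^{-1}+(1-\lambda)D-\lambda\ \ge\ B^{-1}+(1-\lambda)N-\lambda
=B^{-1}\big(I+N^2-\lambda^2(I+N)^2\big).
\]
The last matrix is SPD, so $\lambda$ is not an eigenvalue. The pairs \eqref{eq:scalar} have the eigenvalues $-1/(1+d)$ and $\pm\sqrt{1+d^2}/(1+d)$. These are dense in the stated set.
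\end{proof}

\begin{remark}[{\bf The inf-sup conjecture}]
The inf-sup constant in the norm of $\hat{\mathcal B}_{\tt bd}$ is $\min|\lambda|$, which can be arbitrarily small. Leaving the second block of the norm untruncated enlarges the norm and can only decrease the constant. So the discrete form of the first question has a negative answer. The Rayleigh quotient argument in \cite{K17} controls only the two outer ends of the spectrum.
\end{remark}

\subsection{Block Triangular Schur Complement Preconditioner (BTDSC)}

Here $\Pi_{\tt btdsc}=(1-\lambda)H(c,1)$ with $c=\lambda/(1-\lambda)$. Thus $\alpha=0$ and $\beta=1$, and \eqref{eq:crit} becomes
\begin{equation}\label{eq:hyp}
\re c>0,\qquad\re(c^2)>\tfrac12.
\end{equation}
The first inequality means $|2\lambda-1|<1$. The second means $|c^2-1|<|c|^2$, that is, $|2\lambda-1|<|\lambda|^2$. Hence $\Loop$ is the closure of the image of the hyperbolic region \eqref{eq:hyp}, and the images of its non-real points are dense in $\Loop$.

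\begin{theorem}[{\bf Spectral set of BTDSC}]\label{th:bt}
The spectral set of $\hat{\mathcal B}_{\tt btdsc}$ is $[0,1]\cup\Loop$.
\end{theorem}

\begin{proof}
If $\lambda\le0$ or $\lambda>1$, then $c\le0$ and Lemma \ref{lem:real} applies. Non-real eigenvalues lie in $\Loop$ by Lemma \ref{lem:key}(a). By Lemma \ref{lem:key}(b), the non-real eigenvalues of models are dense in $\Loop$. Finally, the pairs \eqref{eq:scalar} have the eigenvalues
\begin{equation}\label{eq:realmodel}
\frac1{1+d}\qquad\text{and}\qquad\frac{1+d^2}{(1+d)^2}\in[\tfrac12,1).
\end{equation}
The first of these takes every value in $(0,1)$.
\end{proof}

\begin{corollary}
Every eigenvalue of $\Spre^{-1}\hat S$ of modulus less than $\sqrt2-1$ is real and positive. The constant cannot be increased.
\end{corollary}

\begin{proof}
On $\Loop$ we have $1-2|\lambda|\le|\lambda|^2$. The point $\sqrt2-1\in\Loop$ is a limit of non-real eigenvalues.
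\end{proof}

\begin{remark}[{\bf Similarity to a symmetric matrix}]
By \eqref{eq:scaled}, the operator $M^{-1}\Spre$ is similar to a product of two SPD matrices, and hence to an SPD matrix. In contrast, $\Spre^{-1}\hat S$ is in general not similar to any real symmetric matrix, and its eigenvalues have no uniform positive lower bound in modulus.
\end{remark}

\subsection{Block Diagonal Schur Complement Preconditioner (BDSC)}

Here $\Pi_{\tt bdsc}=(1-\lambda^2)H(c,p)$ with
\[
c=-\frac\lambda{1+\lambda},\qquad p=\frac{1+\lambda-\lambda^2}{1-\lambda^2}=\frac34-\frac c2+\frac1{4(1+2c)}.
\]
For non-real $\lambda$ this gives $\alpha=-\frac12(1+|1+2c|^{-2})<0$ and $\beta=p-\alpha c$. Let $\mathcal O$ be the set of non-real $\lambda$ for which these values satisfy \eqref{eq:crit}.

Since \eqref{eq:crit} forces $\re c>0$, the set $\mathcal O$ lies in the disc $|2\lambda+1|<1$. It contains all non-real points near $-1/2$, where $(c,p,\alpha,\beta)$ tends to $(1,\frac13,-\frac59,\frac89)$.

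\begin{theorem}[{\bf Spectral set of BDSC}]
The spectral set of $\hat{\mathcal B}_{\tt bdsc}$ is $[-1,0]\cup[1,\varphi]\cup\overline{\mathcal O}$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:key} settles the non-real eigenvalues. If $\lambda<-1$, $0\le\lambda<1$ or $\lambda\ge\varphi$, then $c\le0\le p$ and Lemma \ref{lem:real} applies. For $\lambda\in(-1/\varphi,0)\cup(1,\varphi)$, the pair $(0,d)$ with $d=p/c>0$ makes $H$ singular. For $\lambda\in(-1,-1/\varphi)$ we have $p<0$. Then $Q$ has a positive root $d$, and the pair $(d,d)$ makes $H$ singular.
\end{proof}

\section{Convergence of GMRES on Truncated Domains}\label{sec:gmres}

With exact solves for $\hat A$, the BTDSC method reduces to a system with matrix $\hat S$; see \cite{K17}. We solve it by GMRES without restarts, preconditioned from the right by $\Spre$. Residuals are minimized in the norm
\[
\|r\|_*^2=r^T(\hat M+\sqrt\eta A)^{-1}r.
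\]
Up to a factor, this is the dual of the norm given by the second block of $\hat{\mathcal B}_{\tt bd}$. By \eqref{eq:scaled} and \eqref{eq:Z}, $\hat S\Spre^{-1}=(M^{1/2}W)Z(M^{1/2}W)^{-1}$. For a real initial residual $r_0=M^{1/2}Wf$ we obtain
\begin{equation}\label{eq:gmres}
\|r_k\|_*=\min\{\|g(Z)f\|_W:\ \deg g\le k,\ g(0)=1\}.
\end{equation}
The minimum is attained at a real polynomial. In this section, $C$ and the constants in $O(\cdot)$ are absolute.

\subsection{A resolvent estimate}

The first step of the next proof is a quantitative form of a standard fact. For a matrix that is selfadjoint in an indefinite inner product, eigenvectors of non-real eigenvalues are neutral \cite{GLR}.

\begin{lemma}[{\bf Uniform resolvent bound}]\label{lem:res}
For every truncated system and every non-real $\lambda\notin\Loop$ with $|\lambda|\le10$,
\[
\|(\lambda-Z)^{-1}\|_W\le\frac{C}{|\im\lambda|\,\dist(\lambda,\Loop)^3}.
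\]
\end{lemma}

\begin{proof}
Put $X=2(I+N)^{-1}-I$, $Y=2(I+D)^{-1}-I$ and $\zeta=2\lambda-1$. Then
\[
Z_{\I\I}=\tfrac12(I+XY),\qquad-I\le Y\le X\le I.
\]
In polar coordinates $\zeta=re^{i\phi}$,
\begin{equation}\label{eq:polar}
4|\zeta|-|1+\zeta|^2=(r-r_-)(r_+-r),
\end{equation}
where $r_-r_+=1$, $r_-+r_+=4-2\cos\phi$ and $3-2\sqrt2\le r_-\le1$. The set $\Loop$ is given by $r\le r_-$. Hence $\Delta:=r-r_-\ge\dist(\lambda,\Loop)$.

Let $v$ be a unit vector, and write $\|XYv-\zeta v\|=\delta|\im\zeta|$. We claim that
\begin{equation}\label{eq:claim}
\Delta^2\le C\delta.
\end{equation}
Since $\Delta$ is bounded, we may assume that $\delta$ is below a small absolute constant. Then $\omega=\|Yv\|$ lies in $[\frac1{10},1]$, because $|\zeta|>3-2\sqrt2$. Put $e=Yv/\omega$ and $\kappa=\zeta/\omega$, so that
\[
Yv=\omega e,\qquad\|Xe-\kappa v\|=\delta|\im\kappa|.
\]
Both $e^*v$ and $e^*Xe$ are real. The imaginary part of $e^*(Xe-\kappa v)$ therefore gives $|e^*v|\le\delta$. Put $x=v^*Xv$ and $y=-e^*Ye$. Up to errors $O(\delta)$, the Gram matrices of $v,e$ with respect to $I+Y$, $I-X$ and $X-Y$ are
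\[
\begin{pmatrix}1&\omega\\\omega&1-y\end{pmatrix},\qquad
\begin{pmatrix}1-x&-\kappa\\-\bar\kappa&1\end{pmatrix},\qquad
\begin{pmatrix}x&\kappa-\omega\\\bar\kappa-\omega&y\end{pmatrix}.
\]
The exact Gram matrices are semidefinite and bounded. Up to $O(\delta)$, we thus have
\[
0\le y\le1-\omega^2,\qquad0\le x\le1-|\kappa|^2,\qquad|\kappa-\omega|^2\le xy.
\]
It follows that $|\kappa-\omega|^2\le(1-\omega^2)(1-|\kappa|^2)+O(\delta)$. Expanding, and using $\kappa\omega=\zeta$, we get
\[
4|\zeta|\le2(\omega^2+|\kappa|^2)\le|1+\zeta|^2+O(\delta).
\]
Suppose that $r-1<\Delta/4$. Then $r_+\ge2-r_-$ gives $r_+-r>\Delta/2$, and \eqref{eq:claim} follows from \eqref{eq:polar}. Otherwise $\|XY\|\le1$ gives $\delta|\im\zeta|\ge r-1\ge\Delta/4$, and \eqref{eq:claim} follows again. We have shown that
\[
\|(\lambda-Z_{\I\I})^{-1}\|\le C|\im\lambda|^{-1}\dist(\lambda,\Loop)^{-2}.
\]

The variational definitions of $P$ and $R$ give $\|Pv\|_W,\|Rv\|_W\le\|v_\I\|\le\|v\|_W$. Hence $I-Z=P+R-2PR$ satisfies $\|(I-Z)v\|_W\le4\|v_\I\|$. If $(Z-\lambda)v=f$, then
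\[
(Z_{\I\I}-\lambda)v_\I=f_\I,\qquad(1-\lambda)v=f+(I-Z)v.
\]
Since $|1-\lambda|\ge\dist(\lambda,\Loop)$, the lemma follows.
\end{proof}

\subsection{The exact convergence factor}

We use the standard connection between convergence factors, conformal maps and Faber polynomials \cite{Ei,DTT}. For $0<\ell\le\sqrt2-1$ let $\Sigma_\ell=[\ell,1]\cup\Loop$. This set is star shaped about $1/2$. Let $\Phi$ map its exterior conformally onto $|z|>1$, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. Put $\rho(\ell)=1/|\Phi(0)|$.

This number can be computed. Write $\lambda/(1-\lambda)=-\cos\psi$ and identify $\psi$ with $-\psi$. By \eqref{eq:hyp}, the exterior of $\Loop$ corresponds to the strip $|\re\psi|<3\pi/4$. The points $\lambda=\infty,0,\ell$ correspond to $\psi=0,\pi/2,\psi_\ell$, with $\psi_\ell$ as in \eqref{eq:rho} below. The function $\sin^2(2\psi/3)/\sin^2(2\psi_\ell/3)$ therefore maps the exterior of $\Sigma_\ell$ conformally onto $\mathbb C\setminus[1,\infty)$ and sends $\infty$ to $0$. The function $4z/(1+z)^2$ does the same for $|z|>1$. Hence $\rho=\rho(\ell)\in(0,1)$ is given by
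\begin{equation}\label{eq:rho}
\frac{4\rho}{(1+\rho)^2}=\frac{3}{4\sin^2(2\psi_\ell/3)},\qquad\psi_\ell=\arccos\frac{-\ell}{1-\ell}.
\end{equation}
In particular $\rho(\sqrt2-1)=1/3$, and $1-\rho(\ell)\sim4\cdot3^{-3/4}\sqrt\ell$ as $\ell\to0$.

\begin{theorem}[{\bf Worst case convergence of GMRES}]\label{th:gmres}
Let $0<\ell\le\sqrt2-1$ and $k\ge1$, and let $\rho$ be given by \eqref{eq:rho}.
\begin{enumerate}
\item[(a)] For any truncated system, let $\lambda_1,\dots,\lambda_s$, $s\ge0$, be the distinct real eigenvalues of $\Spre^{-1}\hat S$ below $\ell$. Then
\[
\|r_{k+s}\|_*\le C\,k^8\rho^k\Big(\prod_{i=1}^s\frac{11}{\lambda_i}\Big)\|r_0\|_*.
\]
\item[(b)] For every $\sigma\in(0,1)$, each of the classes (S) and (U) contains a system with $s=0$ and a real $r_0\ne0$ such that
\[
\|r_k\|_*\ge\sigma\rho^k\|r_0\|_*.
\]
If $\ell=\sqrt2-1$, the system can be chosen with all real eigenvalues above $1/2$.
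\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $g(\lambda)=\prod_i(1-\lambda/\lambda_i)$ and $\Gamma=\prod_i(11/\lambda_i)$. By Lemma \ref{lem:res}, the $\lambda_i$ are simple poles of the resolvent. By Theorem \ref{th:bt}, the function $\mathcal R(\lambda)=g(\lambda)(\lambda-Z)^{-1}$ is therefore holomorphic outside $\Sigma_\ell$. We first show that
\begin{equation}\label{eq:R}
\|\mathcal R(\lambda)\|_W\le C\Gamma d^{-4},\qquad d=\dist(\lambda,\Sigma_\ell)>0,\quad|\lambda|\le4.
\end{equation}
For $|\im\lambda|\ge d/4$ this follows from Lemma \ref{lem:res}. Otherwise put $x=\re\lambda$. The disc $|z-x|\le d/2$ has distance at least $d/4$ from $\Sigma_\ell$. On its boundary, $|(z-x)^2-d^2/4|=d\,|\im z|$. So $((z-x)^2-d^2/4)\mathcal R(z)$ has norm at most $C\Gamma d^{-2}$ on the boundary, and hence inside. Taking $z=\lambda$ gives \eqref{eq:R}.

Let $\Psi=\Phi^{-1}$, with $\Psi(z)=\gamma z+O(1)$ at infinity. The capacity $\gamma$ lies in $[\frac18,\frac12]$, because $\Sigma_\ell$ contains $[\frac12,1]$ and lies in a disc of radius $\frac12$. A univalent function $\chi$ on the unit disc with $\chi(0)=0$ and $\chi'(0)=1$ satisfies, for $|z|=r$,
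\[
\frac r{(1+r)^2}\le|\chi(z)|\le\frac r{(1-r)^2},\qquad
\Big|\frac{z\chi'(z)}{\chi(z)}\Big|\le\frac{1+r}{1-r};
\]
see \cite[Theorems 2.6 and 2.7]{Du}. Apply this to $\chi(z)=\gamma/(\Psi(1/z)-\lambda)$ with $\lambda\in\Sigma_\ell$. On the circle $|z|=1+1/k$ we obtain
\begin{equation}\label{eq:koebe}
\frac1{16k^2}\le|\Psi(z)-\lambda|\le\frac94,\qquad|z\Psi'(z)|\le(2k+1)|\Psi(z)-\lambda|.
\end{equation}

Let $\mathcal C$ be the image of this circle. Let $F_k$ be the Faber polynomial, that is, the polynomial part of $\Phi^k$ at infinity. For $\lambda\in\Sigma_\ell$,
\[
F_k(\lambda)=\frac1{2\pi i}\int_{|z|=1+1/k}\frac{z^k\Psi'(z)}{\Psi(z)-\lambda}\,dz,
\]
and so $|F_k(\lambda)|\le3(2k+1)$. The maximum principle gives $|F_k-\Phi^k|\le10k$ outside $\Sigma_\ell$. Thus $|F_k(0)|\ge\rho^{-k}-10k$, and $|F_k|\le13k$ on $\mathcal C$. By \eqref{eq:R} and \eqref{eq:koebe},
\[
\|g(Z)F_k(Z)\|_W=\Big\|\frac1{2\pi i}\int_{\mathcal C}F_k(\lambda)\mathcal R(\lambda)\,d\lambda\Big\|_W
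\le C\Gamma k^2\dist(\mathcal C,\Sigma_\ell)^{-3}\le C\Gamma k^8.
\]
If $\rho^{-k}\ge20k$, use the polynomial $gF_k/F_k(0)$ in \eqref{eq:gmres}. Otherwise the claim follows from $\|r_{k+s}\|_*\le\|r_0\|_*$.

(b) Let $\nu$ be the harmonic measure of the exterior of $\Sigma_\ell$ at the point $0$. If $g$ is a polynomial of degree at most $k$, then $|g/\Phi^k|^2$ is subharmonic in this exterior, including at infinity. Hence
\begin{equation}\label{eq:harm}
\int|g|^2\,d\nu\ge\rho^{2k}|g(0)|^2.
\end{equation}
The left side is a positive definite form on a finite dimensional space. The non-real eigenvalues of models, together with $(\ell,1)$, are dense in $\Sigma_\ell$. Approximating $\nu$ weakly, we find finitely many such points $z_i$, and weights $\nu_i>0$ of sum $1$, with
\[
\sum_i\nu_i|g(z_i)|^2\ge\sigma\int|g|^2\,d\nu\qquad(\deg g\le k).
\]
For each $i$ choose a model with eigenvalue $z_i$, using \eqref{eq:realmodel} if $z_i$ is real. Its other eigenvalue is $\bar z_i$ or lies in $[\frac12,1)$. Let $v_i$ be an eigenvector for $z_i$ of its operator $Z$, with $(l_0+t_0)(v_i)=\nu_i$.

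Form the direct sum of two copies of each model, with operator $Z_0$. Let $\xi$ have the components $\re v_i$ and $\im v_i$ in the two copies. Then $(l_0+t_0)(\xi)=1$, and for real $g$,
\[
(l_0+t_0)(g(Z_0)\xi)=\sum_i\nu_i|g(z_i)|^2.
\]
Apply Lemma \ref{lem:fe} and take $f=(\xi,0)$. Since $\|Z-Z_0\oplus I\|_W\to0$, the forms $g\mapsto\|g(Z)f\|_W^2/\|f\|_W^2$ converge to this sum. They are eventually at least $\sigma^2\int|g|^2d\nu$. Now \eqref{eq:gmres} and \eqref{eq:harm} give the lower bound.

By a Neumann series, the spectrum of $Z$ eventually lies in any given neighbourhood of the finite spectrum of $Z_0\oplus I$. So its real eigenvalues exceed $\ell$. If $\ell=\sqrt2-1$, all $z_i$ can be taken non-real, and then the real eigenvalues of $Z$ tend to $1$.
\end{proof}

\begin{corollary}[{\bf The factor $1/3$}]
Let $e_k$ be the supremum of $\|r_k\|_*/\|r_0\|_*$ over all $r_0\neq0$ and all truncated systems for which $\Spre^{-1}\hat S$ has no real eigenvalue below $\sqrt2-1$. Then
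\[
3^{-k}\le e_k\le Ck^8\,3^{-k}.
\]
The same holds with $1/2$ in place of $\sqrt2-1$, and within each of the classes (S) and (U).
\end{corollary}

\begin{remark}
Without truncation, $Z$ is selfadjoint with respect to $W$ and has spectrum in $[\frac12,1)$. Chebyshev polynomials then give the bound $2(3-2\sqrt2)^k$. For GMRES in the Euclidean norm, Theorem \ref{th:gmres}(a) holds with one extra factor, the square root of the condition number of $\hat M+\sqrt\eta A$.
\end{remark}

\section{A Planar Interface on Uniform Grids}\label{sec:planar}

Non-real eigenvalues do not require special meshes or artificial truncations. For $0<\epsilon<\pi^{-2}$, the Cahn-Hilliard equation on the unit square has a stationary planar interface. It is given by $u=\sin((x-\frac12)/\sqrt\epsilon)$ in the strip $|x-\frac12|<\pi\sqrt\epsilon/2$, and by $u=\pm1$ outside. We take the uniform grid with $1/h$ even, and we truncate all nodes outside this strip.

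\begin{theorem}[{\bf Planar interface}]
There is an absolute constant $\vartheta>0$ with the following property. Fix $\epsilon\in(0,\pi^{-2})$ and $\tau>0$, and let $h$ be sufficiently small.
\begin{enumerate}
\item[(a)] If $\tau<\vartheta\epsilon$, then $\Spre^{-1}\hat S$ has a non-real eigenvalue, which converges to a non-real limit as $h\to0$.
\item[(b)] If $\tau=\epsilon/4$, then it has a real eigenvalue below $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider functions that are independent of $y$ and odd about $x=\frac12$. The rank one term vanishes on them. Their least energy extension from $\I$ is constant on each side of the strip. They therefore form an invariant subspace of $D$ and $N$. With $n=\lceil\pi\sqrt\epsilon/(2h)\rceil$, the restrictions have order $n-1$ and are
\[
D=\sqrt\eta\,h^{-2}\operatorname{tridiag}(-1,2,-1),\qquad N=D-\sqrt\eta\,h^{-2}e_{n-1}e_{n-1}^T.
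\]
In the sine basis, \eqref{eq:secular} applies with
\[
d_j=\frac{4\sqrt\eta}{h^2}\sin^2\frac{j\pi}{2n},\qquad
\theta_j=\frac2n\cos^2\frac{j\pi}{2n},\qquad\sum_j\theta_j=1-\frac1n.
\]
Hence $\lambda=c/(1+c)$ is an eigenvalue whenever $c\ne-1$ is a zero of
\[
g_h(c)=\sum_{j=1}^{n-1}\cos^2\frac{j\pi}{2n}\cdot\frac{2(cd_j-1)}{d_j^2-2cd_j+1}-1.
\]
Put $\mu=\frac\pi2(\epsilon/\tau)^{1/4}$. As $h\to0$ we have $d_j\to(\pi j/\mu)^2$, and $d_j/j^2$ has a positive lower bound independent of $j$ and $h$. By dominated convergence, $g_h$ converges to the corresponding series $g$, locally uniformly for non-real $c$.

(a) Write $2c=\nu+1/\nu$. Then
\[
\frac{2(cd-1)}{d^2-2cd+1}=\frac\nu{d-\nu}+\frac{1/\nu}{d-1/\nu}.
\]
Put $x_\pm=\mu\nu^{\pm1/2}$, $a=x_++x_-$ and $b=x_+-x_-$. The partial fraction expansion of the cotangent gives
\[
g(c)=-\tfrac12(x_+\cot x_++x_-\cot x_-)=\frac{b\sin b-a\sin a}{4\sin x_+\sin x_-},
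\qquad a^2=b^2+4\mu^2,\quad c=1+\frac{b^2}{2\mu^2}.
\]
If $c$ is non-real, so are $x_\pm$, and the denominator does not vanish.

Let $\mu$ be large. Choose $a_0\in[2\mu+1,2\mu+1+2\pi]$ with $\sin a_0=1$. Then $b_0=(a_0^2-4\mu^2)^{1/2}$ is of exact order $\sqrt\mu$. Let $b_1$ be a point of $\frac\pi2+2\pi\mathbb Z$ nearest to $b_0$, and consider
\[
b=b_1+i\log(2a_0/b_0)+z,\qquad|z|\le1.
\]
As $\mu\to\infty$ we have $b/b_0\to1$ and $\sin b=(a_0/b_0)(e^{-iz}+o(1))$. Moreover $a^2-a_0^2=O(\sqrt\mu\log\mu)$, so we may take $a=a_0+o(1)$. Consequently
\[
(b\sin b-a\sin a)/a_0\to e^{-iz}-1
\]
uniformly for $|z|\le1$. By Rouch\'e's theorem, the left side has an isolated zero once $\mu$ exceeds an absolute constant. At this zero $\re b>0$ and $\im b>0$, so $c$ is non-real. Now fix such a $\mu$. By Hurwitz's theorem, zeros of $g_h$ converge to this $c$.

(b) Here $d_j\to2j^2$. For small $h$ all $d_j$ exceed $1$, so $g_h$ is continuous on $[0,1]$. Clearly $g_h(0)<0$. At $c=1$ all terms of the sum are positive, and the first tends to $2$. Thus $g_h$ has a zero in $(0,1)$, which gives $\lambda<1/2$.
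\end{proof}

\section{Conclusion}

For lumped mass matrices and exact block solves, we have found the best eigenvalue enclosures that hold for all truncated systems, for each of the three preconditioners of \cite{K17}. The positive intervals of the two block diagonal preconditioners survive truncation. The other intervals extend to zero, and the Schur complement preconditioners acquire non-real eigenvalues. For the Schur complement system, only small real eigenvalues can make the worst case GMRES factor in the dual norm exceed $1/3$.

Two cases remain open. We have not determined the exact sets when only uniform grids of the unit square are allowed. We have also not treated the consistent mass matrix, which does not commute with the truncation.

\end{document}
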